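# A Note on the Consistency of Bayes Factors for a Point Null under Every Alternative

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Bayes factor $B_n$ for a point null $f_0$ against a non-parametric prior is known to be consistent under the null and on the Kullback-Leibler support of the prior. On the real line that support is always a meagre set. We study consistency under *every* alternative, for a positive density $f_0$. For an arbitrary prior we weaken the support condition, and we prove a dichotomy: either $\sup_n B_n^{1/n}$ is bounded in probability uniformly over all sampling densities, or $\limsup n^{-1}\log B_n=\infty$ under all but a meagre set of them. For Dirichlet and related stick-breaking mixtures whose components can approximate every density, the first case is necessary and sufficient for consistency, and it yields the optimal exponential rate under every alternative. We also obtain explicit necessary and sufficient conditions for classes of Dirichlet normal mixtures, Pólya trees and infinite dimensional exponential families. For example, take a Student $t_\nu$ null and a Dirichlet location mixture of normals with a $t_\beta$ base measure and arbitrarily small bandwidths. Then the Bayes factor is consistent if and only if $\beta\le\nu-1$.

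MSC: 62G20; 62C10

Key words: Bayes Factor, Consistency, Baire Category, Dirichlet Process, Pólya Tree, Infinite Dimensional Exponential Family.

## 1 Introduction

A goodness of fit test uses a non-parametric alternative so that departures of any kind from the null can be detected. Accordingly, Dass and Lee (2004) call the Bayes factor for a point null consistent if it tends to infinity under the null and to zero under every other density. They prove the first requirement for all priors. They prove the second for almost every density with respect to the prior, and for each density in its Kullback-Leibler support. No prior on the real line has all densities in this support, so their theorems leave open whether a given prior meets their definition.

Later work has gone in several directions. Walker, Damien and Lenk (2004) and Chatterjee, Maitra and Bhattacharya (2020) express the exponential rate of a Bayes factor through the essential infimum of the Kullback-Leibler divergence under the prior. Flynn, Larsson and Ramdas (2027) obtain the corresponding result for general mixture supermartingales, with a lower bound on the growth rate that needs only an integrability condition. Degenne and Serré (2026) obtain optimal rates on the Kullback-Leibler support for composite nulls. To yield consistency in our problem, these results need densities drawn from the prior that individually predict better than the null. Kleijn (2021) gives abstract sufficient conditions through remote contiguity. Ghosal, Lember and van der Vaart (2008) and McVinish, Rousseau and Mengersen (2009) treat parametric nulls. One can also construct special statistics that diverge under all alternatives (Ram and Ramdas, 2026), but that does not determine the behaviour of a given prior.

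Our aim is to decide, for a given prior, whether the definition of Dass and Lee holds in full. We prove one sufficient condition and one necessary condition for arbitrary priors. The sufficient condition can hold even when almost every density drawn from the prior predicts infinitely worse than the null. We then show that the necessary condition is also sufficient for a class of stick-breaking mixtures on any Polish space. For the three families of priors considered by Dass and Lee we obtain explicit criteria, under the assumptions stated in Section 3. None of the criteria restricts the sampling density. They show that some natural Dirichlet normal mixtures give inconsistent Bayes factors.

Section 2 contains the definitions and general theorems, and Section 3 the examples. All theorems are proved in Section 4. Section 5 describes what remains open.

## 2 Consistency of Bayes Factors

Let $\mu$ be a $\sigma$-finite measure on a Polish space $\mathcal X$. Let $\mathcal F$ be the set of all $\mu$-densities, a complete separable metric space under the $L_1$ distance. A subset of $\mathcal F$ is *meagre* if it is a countable union of nowhere dense sets. The observations $X_1,X_2,\ldots$ are iid with density $f$, law $P_f$ and joint law $P_f^\infty$. Throughout, $f_0$ is a density that is positive $\mu$-a.e., and we test
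$$H_0:f=f_0\quad\text{versus}\quad H_1:f\ne f_0 .$$
For a prior $\pi$ on $\mathcal F$, the marginal density and the Bayes factor are
$$m_n(x_1,\ldots,x_n)=\int\prod_{i=1}^n g(x_i)\,\pi(dg),\qquad B_n=\frac{\prod_{i=1}^nf_0(X_i)}{m_n(X_1,\ldots,X_n)},$$
where a jointly measurable version of $g(x)$ is used. The prior on $H_1$ satisfies $\pi(\{f_0\})=0$; auxiliary priors need not. Write $K(f,g)=\int f\log(f/g)\,d\mu\in[0,\infty]$.

The Hewitt-Savage law shows that
$$\gamma(\pi,f)=\limsup_{n\to\infty}n^{-1}\log B_n$$
is $P_f^\infty$-a.s. a constant in $[-\infty,\infty]$. Put $\kappa(\pi)=\sup_{f\in\mathcal F}\gamma(\pi,f)$. Since $m_n/\prod f(X_i)$ has mean at most one, it is eventually smaller than $n^2$. The strong law therefore gives, for every prior,
$$\liminf_{n\to\infty} n^{-1}\log B_n\ge-K(f,f_0),\quad P_f^\infty\text{-a.s.}\tag{1}$$

**Definition 1** *The Bayes factor is* consistent *if $B_n\to\infty$ a.s. under $f_0$ and $B_n\to0$ a.s. under every $f\neq f_0$. It is* efficient *if*
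$$\lim_{n\to\infty}n^{-1}\log B_n=-K(f,f_0),\quad P_f^\infty\text{-a.s.},\tag{2}$$
*for every $f\in\mathcal F$, including those with $K(f,f_0)=\infty$. It* fails generically *if $\gamma(\pi,f)=\infty$ for all $f$ outside a meagre set.*

Theorem 1 of Dass and Lee (2004) states that $B_n\to\infty$ a.s. under $f_0$ whenever $\pi(\{f_0\})=0$. Hence efficiency implies consistency. Generic failure excludes consistency. It does so even if only positive densities are admitted, because these form a dense $G_\delta$ set.

The Kullback-Leibler support of $\pi$ consists of those $f$ with $\pi\{g:K(f,g)<\epsilon\}>0$ for all $\epsilon>0$. By convexity, such an $f$ has $K(f,m_1)<\infty$. For Lebesgue measure on $\mathbb R$, the sets $\{f:K(f,m_1)\le k\}$ are closed. They have no interior, since one can mix in a small multiple of a density with infinite divergence from $m_1$. Thus the support is meagre.

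Our first theorem reaches beyond it. For a set $E$ with $P_f(E)>0$, write $f_E=f1_E/P_f(E)$.

**Theorem 1** *Let $f\in\mathcal F$ and $c\in\mathbb R$. Suppose $\pi\ge\int\pi_z\,\Lambda(dz)$ for a nonzero measure $\Lambda$ and a measurable family of priors $\pi_z$. Suppose that for $\Lambda$-a.e. $z$ there are a measurable function $u_z\ge0$ and a number $k_z\in(-\infty,\infty]$ such that*

*(i) $g\ge u_z$ $\mu$-a.e., for $\pi_z$-a.e. $g$;*

*(ii) $\gamma(\pi_z,f_E)\le k_z$ whenever $P_f(E)>0$, as is the case for $k_z=\kappa(\pi_z)$;*

*(iii) $\int f\max\{\log(u_z/f_0),-k_z\}\,d\mu$ exists and is at least $c$.*

*Then $\gamma(\pi,f)\le-c$. If the conditions can be met for every $c<K(f,f_0)$, then (2) holds at $f$.*

Taking for $\pi_z$ the point mass at $g$, with $u_z=g$ and $k_z=\infty$, recovers the known implication
$$\pi\Big\{g:\int f\log(g/f_0)\,d\mu\ge c\Big\}>0\ \Longrightarrow\ \gamma(\pi,f)\le-c\tag{3}$$
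(compare Walker, Damien and Lenk, 2004, and Flynn, Larsson and Ramdas, 2027). This in turn contains Theorem 3 of Dass and Lee (2004). The gain in Theorem 1 is the floor $-k_z$: observations at which $u_z$ is too small are charged to the marginal density instead of to a single $g$. Section 3.1 shows that the gain is strict.

The next theorem gives the necessary condition.

**Theorem 2** *For every prior, exactly one of the following holds.*

*(a) The Bayes factor fails generically.*

*(b) One has*
$$\lim_{C\to\infty}\ \sup_{f\in\mathcal F}P_f^\infty(B_n>C^n\text{ for some }n)=0.\tag{4}$$

*In case (b), $\kappa(\pi)<\infty$ and $f_0/m_1$ is essentially bounded.*

Condition (4) only limits how fast evidence can accumulate for a false null. For many mixture priors it nevertheless forces the evidence to point the right way, at the best possible rate.

By a *stick-breaking mixture* we mean the law of
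$$g=\sum_{i\ge1}p_ih_i,\qquad p_i=V_i\prod_{j<i}(1-V_j).$$
Here the $h_i$ are iid with a law $Q$ on $\mathcal F$. The $V_i$ are iid in $(0,1)$, independent of the $h_i$, and their law has support $[0,1]$. Dirichlet process mixtures of any fixed kernel are of this form (Sethuraman, 1994).

**Theorem 3** *Let $\pi$ be a stick-breaking mixture such that the convex hull of the support of $Q$ is dense in $\mathcal F$. The following are equivalent.*

*(a) The Bayes factor is consistent.*

*(b) $B_n\to0$, $P_f^\infty$-a.s., for a non-meagre set of densities $f$.*

*(c) Condition (4) holds.*

*(d) $\kappa(\pi)<\infty$.*

*(e) The Bayes factor is efficient.*

For instance, (d) holds if $Q$ gives positive mass to densities $h$ with $f_0/h$ bounded. So a normal null, tested against a Dirichlet location-scale mixture of normals whose base measure has full support, gives an efficient Bayes factor.

## 3 Examples

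In this section $\mu$ is Lebesgue measure on $\mathbb R$. None of the priors has atoms.

### 3.1 Dirichlet Normal Mixtures

Let $\phi_\sigma$ be the $N(0,\sigma^2)$ density and let $\pi$ be the law of $\phi_\sigma*P$. Here $P$ is a Dirichlet process with parameter $\theta a(x)\,dx$, where $\theta>0$ and $a$ is a positive probability density. The bandwidth $\sigma>0$ is independent of $P$, and we always assume that its prior has $0$ in its support. Because all components share one random $\sigma$, Theorem 3 does not apply directly.

Call a density $b$ *regular* if it is positive and, for some $C$, $b(y)\le Cb(x)$ whenever $|x-y|\le1$. Regular densities are bounded. The Student, Laplace and logistic densities are regular. For regular $a$, put
$$H(x)=1+\log\frac{\sup a}{a(x)} .$$
Let $x_0=0$. Define $x_{j+1}=x_j+\sqrt{H(x_j)}$ for $j\ge0$, and $x_{j-1}=x_j-\sqrt{H(x_j)}$ for $j\le0$. For $j\in\mathbb Z$ set
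$$J_j=[x_j,x_{j+1}),\qquad H_j=(x_{j+1}-x_j)^2\ge1,\qquad w_j=\operatorname*{ess\,sup}_{J_j}\frac{f_0}{a}.$$
The criterion is
$$\sup_{t>0}\ \sum_{j:\,w_j>t}\Big(\frac t{H_j}+t^2\Big)<\infty.\tag{5}$$

**Theorem 4** *Let $a$ be regular.*

*(a) If (5) holds, the Bayes factor is efficient.*

*(b) If (5) does not hold, $f_0$ is regular and the prior on $\sigma$ has bounded support, then the Bayes factor fails generically.*

**Corollary 1** *Let $a$ and $f_0$ be regular and let the prior on $\sigma$ have bounded support. Suppose that in each tail $f_0/a$ is eventually nonincreasing in $|x|$.*

*(a) If $\log(1/a(x))\asymp\log|x|$ as $|x|\to\infty$, the Bayes factor is consistent if and only if $f_0(x)/a(x)=O\big((\log|x|)^{3/2}/|x|\big)$.*

*(b) If $\log(1/a(x))\asymp|x|$ as $|x|\to\infty$, it is consistent if and only if $f_0(x)/a(x)=O(|x|^{-1/4})$.*

The natural choice $a=f_0$ always violates (5). The reason is that an isolated observation must open a new cluster, which costs the marginal density a factor of order $1/n$.

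For two common specifications, the answer can be given without bounding $\sigma$.

**Theorem 5** *Let $S\in(0,\infty]$ be the supremum of the support of the prior on $\sigma$.*

*(a) Let $f_0$ and $a$ be Student densities with $\nu$ and $\beta$ degrees of freedom, and any locations and scales. The Bayes factor is efficient if $\beta\le\nu-1$, and fails generically otherwise.*

*(b) Let $f_0$ be the $N(0,1)$ density and $a$ the $N(\xi,\tau^2)$ density. The Bayes factor is efficient if $\tau^2+S^2>1$, and fails generically otherwise.*

The positive half of (a) cannot be obtained from (3). By Doss and Sellke (1982), if $\alpha(x)$ is the mass that the parameter of $P$ gives to $(x,\infty)$, then a.s. $P(x,\infty)\le\exp\{-1/(\alpha(x)\log^2\alpha(x))\}$ for large $x$. The left tail is similar. Thus, for $0<\epsilon<\min(\beta,2)$, almost every $g$ satisfies $g(x)\le\exp(-|x|^\epsilon)$ for large $|x|$. If $\int|x|^\epsilon f=\infty$, then $\int f\log(g/f_0)=-\infty$ for $\pi$-a.e. $g$. Nevertheless (2) holds at $f$ when $\beta\le\nu-1$.

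### 3.2 Pólya Tree Priors

Let $\ell$ be a positive density. Take nested binary partitions that generate the Borel sets, with each set at level $k$ having $P_\ell$-probability $2^{-k}$. Let the splitting probabilities be independent, with law $Beta(\alpha_k,\alpha_k)$ at level $k$. If $\sum\alpha_k^{-1}<\infty$, the random distribution has density $g(x)=\ell(x)\prod_k2Y_k(x)$, where $Y_k(x)$ is the probability of the branch containing $x$ at level $k$ (Kraft, 1964).

**Theorem 6** *Let $\sum\alpha_k^{-1}<\infty$. The Bayes factor is efficient if $f_0/\ell$ is essentially bounded, and fails generically otherwise.*

At densities with $K(f,\ell)<\infty$, (2) follows from known support results (Lavine, 1994; Ghosal and van der Vaart, 2017, Chapter 7). Our proof adapts their argument.

### 3.3 Infinite Dimensional Exponential Family Priors

Let $\ell$ be a positive density with distribution function $F_\ell$, and let $\pi$ be the law of
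$$g=\frac{\ell\,\exp(\psi\circ F_\ell)}{\int_0^1e^{\psi}},\qquad\psi=\sum_{j\ge1}s_jZ_je_j .$$
Here $s_j>0$, the $Z_j$ are iid standard normal, and $e_j$ is a polynomial of degree $j$ on $[0,1]$.

**Theorem 7** *Let $\sum s_j\|e_j\|_\infty<\infty$. The Bayes factor is efficient if $f_0/\ell$ is essentially bounded, and fails generically otherwise.*

Verdinelli and Wasserman (1998) use $\ell=f_0$ and Legendre polynomials. For $s_j\propto j^{-k}$, the result in Dass and Lee (2004) requires $k>8$ and a finite divergence between $f$ and $f_0$. With orthonormal Legendre polynomials, Theorem 7 needs only $k>3/2$ and covers every $f$.

## 4 Proof of Theorems

By (1), proving (2) amounts to proving $\gamma(\pi,f)\le-K(f,f_0)$. We begin with the familiar Fatou argument, as in Lemma 3 of Dass and Lee (2004).

**Lemma 1** *If $\pi\ge\int\pi_z\Lambda(dz)$ with $\Lambda\ne0$, and $\gamma(\pi_z,f)\le-c$ for $\Lambda$-a.e. $z$, then $\gamma(\pi,f)\le-c$.*

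**Proof.** Let $B_n^z$ be the Bayes factor for $\pi_z$ and let $c'<c$. By Fubini's theorem, for almost every sample, $e^{-nc'}/B_n^z\to\infty$ for $\Lambda$-a.e. $z$. Since $1/B_n\ge\int(1/B_n^z)\Lambda(dz)$, Fatou's lemma gives $e^{-nc'}/B_n\to\infty$. □

**Proof of Theorem 1.** By Lemma 1 it suffices to treat a single $\pi_z$, and we drop the subscript. If $k=\infty$, apply the strong law to the bound $1/B_n\ge\prod(u/f_0)(X_i)$.

If $k<\infty$, let $E=\{u<e^{-k}f_0\}$. Let $B_n'$ be the Bayes factor computed from those of $X_1,\ldots,X_n$ that lie in $E$, with $B_n'=1$ if there are none. By (i), almost surely,
$$\frac1{B_n}\ge\frac1{B_n'}\prod_{i\le n:\,X_i\notin E}\frac{u(X_i)}{f_0(X_i)}.$$
If $P_f(E)>0$, the successive observations in $E$ are iid with density $f_E$, and their proportion tends to $P_f(E)$. So (ii) and the strong law give
$$-\gamma(\pi,f)\ge-kP_f(E)+\int_{E^c}f\log(u/f_0)\,d\mu\ge c.$$
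The same bound holds if $P_f(E)=0$. □

**Proof of Theorem 2.** The use of category in Bayesian asymptotics goes back to Freedman (1965). The argument here is modelled on the uniform boundedness principle.

Assume (4), and choose $C$ for which the supremum is below one. As $\gamma(\pi,f)$ is a constant, $\gamma(\pi,f)\le\log C$ for all $f$. Thus $\kappa(\pi)<\infty$, and (a) is false by Baire's theorem. Also $f_0\le Cm_1$ a.e., since a density carried by $\{f_0>Cm_1\}$ would give $B_1>C$ with probability one.

Now assume that (a) is false. We prove (4). If $B_n=\infty$ for some $n$, the same is true for all later $n$. Hence $\gamma(\pi,f)<\infty$ implies $\sup_nB_n^{1/n}<\infty$ a.s. Fix $\epsilon\in(0,1)$. The sets
$$\mathcal F_C=\{f:P_f^\infty(B_n\le C^n\text{ for all }n)\ge1-\epsilon\},\qquad C=1,2,\ldots,$$
then cover a non-meagre set. They are closed, because the probability involved is a decreasing limit of continuous functions of $f$. So some $\mathcal F_C$ has an interior point $f_*$. Densities with bounded ratio to $f_0$ are dense, so we may assume $f_*\le Lf_0$ with $L\ge1$. There is a $\delta\in(0,1)$ such that $(1-\delta)f_*+\delta q\in\mathcal F_C$ for all $q\in\mathcal F$.

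Fix $q$, and generate a sample from this mixture using independent labels. Let $Y_1,Y_2,\ldots$ be the observations drawn from $q$, let $n_k$ be the position of $Y_k$, and let $B_k^Y$ be the Bayes factor of $Y_1,\ldots,Y_k$. Since $\int(g/f_0)f_*\,d\mu\le L$ for every $g$,
$$E(1/B_{n_k}\mid\text{labels},Y_1,Y_2,\ldots)\le L^{n_k}/B_k^Y .$$
Each of the following holds simultaneously for all $k$ with probability at least $1-\epsilon$:
$$1/B_{n_k}\le\epsilon^{-1}2^kL^{n_k}/B_k^Y,\qquad B_{n_k}\le C^{n_k},\qquad n_k\le Dk .$$
The first follows from Markov's inequality and the second from the definition of $\mathcal F_C$. The third follows from the strong law, for a $D$ that depends only on $\delta$ and $\epsilon$. With probability at least $1-3\epsilon$, therefore, $B_k^Y\le\{2(CL)^D/\epsilon\}^k$ for all $k$. The constant does not depend on $q$, which proves (4). □

For a stick-breaking mixture $\pi$, conditioning on the first $N$ pairs $(V_i,h_i)$ gives
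$$g=u+rg',\qquad u=\sum_{i\le N}p_ih_i,\qquad r=1-\int u\,d\mu,\qquad g'\sim\pi.\tag{6}$$
The conditional prior $\pi_z$ satisfies $g\ge u$, and $\gamma(\pi_z,q)\le\gamma(\pi,q)-\log r$ for all $q$.

**Lemma 2** *Let $f\in\mathcal F$, $k\in\mathbb R$ and $0<\eta<1/2$. For nonnegative $u\in L_1$ put*
$$\Psi(u)=\int f\max\{\log(u/f_0),\log\eta-k\}\,d\mu .$$
*Then $\Psi$ is lower semicontinuous, and $\Psi((1-2\eta)f)\ge K(f,f_0)+\log(1-2\eta)$. If $\pi$ is a stick-breaking mixture with $\gamma(\pi,f_E)\le k$ whenever $P_f(E)>0$, then $\gamma(\pi,f)\le-\Psi((1-2\eta)h)$ for every $h$ in the closed convex hull of the support of $Q$.*

**Proof.** Lower semicontinuity follows from Fatou's lemma along a.e. convergent subsequences. The inequality at $f$ is immediate.

Let $c<\Psi((1-2\eta)h)$. Then $\Psi>c$ on an open ball about $(1-2\eta)h$ of radius less than $\eta$. This ball contains a finite combination of points in the support of $Q$, with positive weights that sum to less than one. Hence, for some $N$, the function $u$ in (6) lies in the ball with positive probability. On that event $r\ge\eta$. Apply Theorem 1 with $k_z=k-\log\eta$. □

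**Proof of Theorem 3.** Since $\mathcal F\setminus\{f_0\}$ is open and nonempty, (a) implies (b). Theorem 2 shows that (b) implies (c) and (c) implies (d). Given (d), apply Lemma 2 with $k=\kappa(\pi)$ and $h=f$, and let $\eta\to0$ to get (e). We have already seen that (e) implies (a). □

We turn to Section 3.1. From here on, $C$ and $c$ denote positive constants that may change from line to line. Let $\pi_\sigma$, $m_n^\sigma$ and $B_n^\sigma$ be the prior, marginal and Bayes factor given $\sigma$. Each $\pi_\sigma$ is a stick-breaking mixture.

We use the standard formula (Lo, 1984) that, for nonnegative functions $\chi_i$,
$$E\prod_{i=1}^n\int\chi_i\,dP=\frac1{\theta(\theta+1)\cdots(\theta+n-1)}\sum_{\mathcal P}\prod_{A\in\mathcal P}\theta\,(|A|-1)!\int\prod_{i\in A}\chi_i(y)\,a(y)\,dy,\tag{7}$$
where $\mathcal P$ runs over the partitions of $\{1,\ldots,n\}$. The denominator is at most $\{(1+\theta)n\}^n$, and $(N-1)!\ge(N/2e)^N$. So for any one partition $\mathcal P$,
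$$m_n^\sigma\ge e^{-Cn}\prod_{A\in\mathcal P}\Big(\frac{|A|}n\Big)^{|A|}\int\prod_{i\in A}\phi_\sigma(X_i-y)\,a(y)\,dy.\tag{8}$$
Also, the inequality $x\log(x/y)\ge x-y$ gives, for counts $N_j$ and positive numbers $b_j$,
$$\sum_jN_j\log\frac{N_j}{nb_j}\ge-n\sum_jb_j.\tag{9}$$

**Lemma 3** *Suppose there are a density $b$ and a constant $c_0>0$ such that $b*\phi_\sigma\ge8c_0f_0$ a.e., for all $\sigma\le1$. Then (2) holds at $f$ if either $\int x^2f<\infty$, or $\kappa(\pi_\sigma)<\infty$ for all $\sigma\le1$.*

**Proof.** We first obtain a bound that is uniform in $\sigma$. Fix $\sigma\le1$ and $R>0$. There is a finitely supported probability measure $G$ with $\phi_\sigma*G>\frac12\,b*\phi_\sigma$ on $[-R,R]$. With positive probability, the first few atoms and weights of $P$ are close to those of $\frac12G+\frac14\delta_0$. In that case (6) holds with
$$u\ge c_0f_0\ \text{ on }[-R,R],\qquad u(x)\ge\tfrac15\phi_\sigma(|x|+1)\ \text{ for all }x,\qquad r\ge\tfrac15 .$$
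For $q=f_E$, Theorem 1 gives
$$-\gamma(\pi_\sigma,q)\ge P_q([-R,R])\log c_0+\int_{|x|>R}q\,\max\Big\{\log\frac{\phi_\sigma(|x|+1)}{5f_0(x)},\,-\kappa(\pi_\sigma)-\log5\Big\}dx .$$
The hypothesis makes $f_0$ bounded. So in either case the maximum is bounded below by a $P_q$-integrable function. Letting $R\to\infty$ gives $\gamma(\pi_\sigma,f_E)\le-\log c_0$.

Now use Lemma 2 with $k=-\log c_0$. Given $K'<K(f,f_0)$, choose $\eta$ with $\Psi((1-2\eta)f)>K'$. The density $h=f*\phi_\sigma$ lies in the closed convex hull of the translates of $\phi_\sigma$, and it tends to $f$ in $L_1$ as $\sigma\to0$. By lower semicontinuity, $\gamma(\pi_\sigma,f)\le-K'$ for all small $\sigma$. Lemma 1 completes the proof. □

The next lemma is the main step towards Theorem 4(a). It shows that the cost of isolated observations is repaid by observations that fall close together. Write $\log^+=\max(\log,0)$.

**Lemma 4** *Let countably many cells $j$ carry numbers $w_j>0$ and $H_j\ge1$ that satisfy (5). Let $N_j(n)$ be the count in cell $j$ after $n$ iid draws from a probability vector $(q_j)$. There is a constant $C$, not depending on $(q_j)$, such that a.s., for all large $n$,*
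$$\sum_j\log^+(nw_j)\,1\{N_j(n)\ge1\}\le Cn+\frac14\sum_jH_j1\{N_j(n)\ge2\}.$$

**Proof.** Let $m$ run through $2,4,8,\ldots$, and put
$$L_j=\log^+(2mw_j),\qquad Z_m=\sum_jL_j1\{N_j(2m)\ge1\},\qquad G_m=\sum_jH_j1\{N_j(m)\ge2\}.$$
By monotonicity over $m\le n\le2m$, it suffices to show that eventually $Z_m\le Cm+G_m/4$. Define
$$\rho_j=\rho_j(m)=\frac1{m\min(H_j,m)}.\tag{10}$$
Condition (5) with $t=e^s/(2m)$ gives $\sum_{L_j>s}\rho_j\le Ce^{-s}$ for $s\ge0$. Integrating over $s$,
$$\sum_j\rho_jL_j\le C,\qquad\sum_j\rho_jL_j^4\le C .$$

Put $\bar q_j=\min(q_j,1/m)$. Summing over the finite set $A_m=\{j:q_j>\rho_j\}$, let
$$d_m=\sum_{A_m}\bar q_jL_j,\qquad T_m=\sum_{A_m}\bar q_j^{\,2}/\rho_j,\qquad v_m=\sum_{A_m}\rho_j .$$
Since $\rho_j(2m)\le\rho_j(m)/2$, cell $j$ contributes at most $2q_j$ to $\sum_mv_m$. This and Hölder's inequality give
$$\sum_mv_m\le2,\qquad d_m\le T_m^{1/2}\Big(\sum_j\rho_jL_j^4\Big)^{1/4}v_m^{1/4}\le CT_m^{1/2}v_m^{1/4}.\tag{11}$$

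We have $EZ_m\le2m\sum_j\bar q_jL_j\le Cm+2md_m$. By (5) the $w_j$ are bounded, so changing one draw changes $Z_m$ by $O(\log m)$. The bounded differences inequality (McDiarmid, 1989) gives $P(Z_m>EZ_m+m)\le\exp(-cm/\log^2m)$. Thus a.s., eventually,
$$Z_m\le Cm+2md_m .$$
This settles those $m$ with $d_m\le1$. For the others, it suffices to show that eventually $G_m>8md_m$.

Note that
$$P(N_j(m)\ge2)\ge\binom m2\bar q_j^{\,2}(1-\bar q_j)^{m-2}\ge\frac{m^2\bar q_j^{\,2}}{4e},\qquad1-e^{-H_j/m}\ge\frac1{2m^2\rho_j}.$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983). In particular, the mean of a product of nonnegative nonincreasing functions of distinct counts is at most the product of the means. Hence
$$P(G_m\le8md_m)\le e^{8d_m}\prod_{A_m}\big\{1-(1-e^{-H_j/m})P(N_j(m)\ge2)\big\}\le\exp\Big(8d_m-\frac{T_m}{8e}\Big).$$
When $d_m>1$, (11) gives $d_m\le d_m^2\le CT_mv_m^{1/2}=o(T_m)$, and also $T_m^{-2}\le Cv_m$. For large such $m$, the last probability is therefore at most $e^{-cT_m}\le CT_m^{-2}\le Cv_m$. This is summable, and the Borel-Cantelli lemma applies. □

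Let $a$ be regular. Then $|H(x)-H(y)|\le C(1+|x-y|)$, so $|H(x)-H_j|\le C\sqrt{H_j}$ on the closure of $J_j$. Also $a\ge ce^{-H_j}$ on the unit subinterval of $J_j$ nearest to the origin. It follows that
$$ce^{-13H_j/12}\le a\le Ce^{-11H_j/12}\ \text{ on }J_j,\qquad\big|\sqrt{H_{j+1}}-\sqrt{H_j}\big|\le C,\qquad\sum_je^{-H_j}<\infty.\tag{12}$$
Regularity also gives $ca\le a*\phi_\sigma\le Ca$, uniformly for $\sigma$ in any bounded set.

**Proof of Theorem 4(a).** By (5), $f_0/a$ is bounded, so Lemma 3 applies with $b=a$. It remains to show that $\kappa(\pi_\sigma)<\infty$ for fixed $\sigma\le1$. Constants may now depend on $\sigma$.

Split each $J_j$ into $\lceil2/\sigma\rceil$ equal intervals $I$, and set $H_I=H_j$ and $w_I=w_j$. This family again satisfies (5). Apply (8) to the partition that these intervals induce on the sample, and let $N_I$ be the counts.

If $N_I=1$, the integral in (8) is $a*\phi_\sigma(X_i)\ge cf_0(X_i)/w_I$. If $N_I=N\ge2$, restrict the integral to $y\in I$. There $\phi_\sigma(X_i-y)\ge ce^{-H_I/8}$. By (12), the integral divided by $\prod_{X_i\in I}f_0(X_i)$ is at least
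$$(c/w_I)^N\exp\Big\{H_I\Big(\frac{11N}{12}-\frac N8-\frac{13}{12}\Big)\Big\}\ge(c/w_I)^Ne^{NH_I/4}.$$
With $b_I=w_Ie^{-H_I/8}$, this yields
$$-\log B_n^\sigma\ge-Cn-\sum_{N_I=1}\log(nw_I)+\sum_{N_I\ge2}N_I\Big\{\log\frac{N_I}{nb_I}+\frac{H_I}8\Big\}.$$

We check that $\sum b_I<\infty$. The terms with $w_I\le e^{-H_I}$ are summable by (12). The others satisfy $b_I\le w_I^{17/16}e^{-H_I/16}\le16w_I^{17/16}/H_I$. By (5),
$$\sum_I\frac{w_I^{17/16}}{H_I}=\frac{17}{16}\int_0^{\sup w}t^{1/16}\sum_{w_I>t}\frac1{H_I}\,dt<\infty .$$
So (9) gives
$$\log B_n^\sigma\le Cn+\sum_{N_I\ge1}\log^+(nw_I)-\frac14\sum_{N_I\ge2}H_I .$$
By Lemma 4, the right side is a.s. eventually at most $Cn$, with $C$ free of $f$. □

For the negative results we need an upper bound on the marginal density of well separated points.

**Lemma 5** *Let $y_1,\ldots,y_k\in\mathbb R$, and let $E_1,\ldots,E_k$ be disjoint Borel sets. Suppose that $\int_{E_i}\phi_\sigma(y_i-y)a(y)\,dy\le b_i$, and that $\phi_\sigma(y_i-y)\le b_i/k$ for $y\notin E_i$. Then*
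$$m_k^\sigma(y_1,\ldots,y_k)\le\frac{(2+\theta)^k}{k!}\prod_{i=1}^kb_i .$$

**Proof.** We have $\phi_\sigma*P(y_i)\le\int_{E_i}\phi_\sigma(y_i-y)P(dy)+b_i/k$. Multiply these bounds and expand. In the mean of a product of $s$ of the integrals, only the partition into singletons contributes to (7). That mean is thus at most $(1+\theta)^s/s!$ times the product of the corresponding $b_i$. Now use $s!\,k^{k-s}\ge k!$ and the binomial theorem. □

We shall sample from mixtures of uniform densities on disjoint unit intervals. The *label* of an observation is the interval containing it. Let $Y=(Y_1,\ldots,Y_k)$ be a subsample selected by means of the labels. Since every $g$ integrates to at most one over an interval, $E(m_n\mid\text{labels},Y)\le m_k(Y)$. Hence, with conditional probability at least $1/2$,
$$m_n(X_1,\ldots,X_n)\le2m_k(Y).\tag{13}$$
The same holds if both marginals are restricted to a set of values of $\sigma$.

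**Proof of Theorem 4(b).** Let $\sigma\le S$ a.s. By Theorem 2, it suffices to contradict (4). Since $m_1\le Ca$, the last assertion of Theorem 2 lets us assume that the $w_j$ are bounded. By regularity, each $J_j$ contains a unit interval $U_j$ on which $f_0\ge cw_ja$.

Since (5) fails, there are $t>0$ and a finite set $A\subset\{j:w_j>t\}$ for which $W=\sum_A(t/H_j+t^2)$ is as large as we please. Constants below do not depend on $t$ or $A$. Let $n=\lceil W^{1/4}/t\rceil$. As $t$ is bounded, $n\to\infty$ with $W$, and $W^{1/4}\le nt\le2W^{1/4}$ for large $W$. With $\rho_j=\rho_j(n)$ as in (10),
$$\sum_A\rho_j\ge\frac W{2(nt)^2}\ge\frac{W^{1/2}}8 .$$

We thin $A$ twice. First remove the indices with $H_j<\log n$. By (12) there are at most $Cn$ of them, and each has $\rho_j\le1/n$. Then let $d=\lceil6S\rceil$, and keep the residue class modulo $2d+1$ with the largest sum of the $\rho_j$. The remaining set $A'$ has $v=\sum_{A'}\rho_j\to\infty$ as $W\to\infty$. Take
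$$f=\sum_{A'}(\rho_j/v)1_{U_j}.$$

Call an observation *crowded* if another observation has the same label, and let $j(i)$ be the label of $X_i$. Then
$$E\sum_{i\text{ crowded}}\min(H_{j(i)},n)\le n^2\sum_{A'}(\rho_j/v)^2\min(H_j,n)=n/v .$$
So with probability at least $1-1/v$,
$$\sum_{i\text{ crowded}}H_{j(i)}<n.\tag{14}$$
On this event, let $Y_1,\ldots,Y_k$ be the observations that are not crowded. We have $n-k\le n/\log n$, and hence $k!\ge n!/n^{n-k}\ge(n/e^2)^n$.

For $Y_i\in J_j$, put $E_i=\bigcup_{|l-j|\le d}J_l$. These sets are disjoint. If $y\notin E_i$, then (12) and $H_j\ge\log n$ give, for large $n$,
$$|Y_i-y|\ge d\big(\sqrt{H_j}-Cd\big)\ge3S\sqrt{H_j}.$$
For all $\sigma\le S$ it follows that $\phi_\sigma(Y_i-y)\le\phi_S(3S\sqrt{H_j})=Ce^{-9H_j/2}\le Ca(Y_i)/n$. Lemma 5 now gives $m_k(Y)\le C^k\prod a(Y_i)/k!$.

On the other hand, (12) and (14) give
$$\prod_{i\le n}f_0(X_i)\ge(ct)^n\prod_{i\le n}a(X_i)\ge(c't)^n\prod_{i\le k}a(Y_i)$$
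for a constant $c'>0$. By (13), with probability at least $(1-1/v)/2$, we have $B_n^{1/n}\ge cnt\ge cW^{1/4}$. This contradicts (4). □

**Proof of Corollary 1.** Condition (5) may be checked on each tail separately, and finitely many cells may be ignored. On the right tail $w_k$ is eventually nonincreasing, so the condition says that
$$w_k\sum_{1\le j\le k}H_j^{-1}+kw_k^2$$
is bounded. In case (a), $H_k\asymp\log k$ and $x_k\asymp k\sqrt{\log k}$. The condition becomes $w_k=O(\log k/k)$, that is, $w_k=O((\log x_k)^{3/2}/x_k)$. In case (b), $H_k\asymp x_k\asymp k^2$. The condition becomes $w_k=O(k^{-1/2})$, that is, $w_k=O(x_k^{-1/4})$. Since $x_{k+1}/x_k\to1$, these are the stated bounds on $f_0/a$. The left tail is treated in the same way. □

**Proof of Theorem 5(a).** If $\beta\le\nu-1$, then $w_j\le C/(1+|j|)$. So (5) holds and Theorem 4(a) applies.

Otherwise, choose $s$ with $\max(\nu-\beta,0)<s<1$, and put $\eta=(1-s)/4$ and $\delta=\eta/(4+4\nu)$. For large $R$, let $n=\lceil R^s\rceil$, $\Delta=R^{2\eta}$ and $L=\lfloor R/\Delta\rfloor$. Let $f$ spread mass $1-\delta$ uniformly over $[0,1]$, and mass $\delta/L$ uniformly over each interval $[R+j\Delta,R+j\Delta+1]$, $0\le j<L$.

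Call the observations in the latter intervals outliers. The expected number of outliers that share an interval is at most $n^2/L=O(nR^{-2\eta})$. So, with probability tending to one, at most $nR^{-\eta}$ do so, and the number $k$ of the other outliers $Y_1,\ldots,Y_k$ lies in $[\delta n/4,2\delta n]$. On this event
$$\prod_{i\le n} f_0(X_i)\ge c^nR^{-(1+\nu)k}.$$

Write $m_n=m_n'+m_n''$ for the contributions of $\sigma\le R^\eta$ and $\sigma>R^\eta$. Since $g\le1/\sigma$, we have $m_n''\le R^{-\eta n}$. For $\sigma\le R^\eta$, Lemma 5 applies with $E_i=[Y_i-\Delta/3,Y_i+\Delta/3]$ and $b_i=CR^{-1-\beta}$, because $\phi_\sigma(Y_i-y)\le\exp(-R^{2\eta}/18)$ off $E_i$. Use (13) for $m_n'$, together with $k!\ge(cn)^k$. For large $R$, with probability at least $1/3$,
$$1/B_n\le\big(CR^{-(s-\nu+\beta)\delta/4}\big)^n+\big(CR^{-\eta/2}\big)^n .$$
Letting $R\to\infty$ contradicts (4). □

**Proof of Theorem 5(b).** Suppose first that $\tau^2+S^2>1$. Since $f_0*\phi_\sigma\ge f_0/\sqrt2$ for $\sigma\le1$, Lemma 3 gives (2) when $\int x^2f<\infty$.

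Let $\int x^2f=\infty$. With positive prior probability, $v=\tau^2+\sigma^2>1$. Fix such a $\sigma$, and apply (8) to the partition induced by the intervals $[j,j+1)$. By Jensen's inequality, the integral for a block of size $N$ in $[j,j+1)$ is at least the $N$th power of
$$\int\min_{x\in[j,j+1]}\phi_\sigma(x-y)\,a(y)\,dy\ge\exp\Big\{-\frac{j^2}{2v}-C(1+|j|)\Big\}.$$
The last bound comes from restricting to $|y-\tau^2j/v|\le1$. Using (9) with $b_j=e^{-|j|}$, we obtain $\log B_n^\sigma\le\sum_{i\le n}(C-cX_i^2)$. Hence $\gamma(\pi_\sigma,f)=-\infty$, and Lemma 1 gives $\gamma(\pi,f)=-\infty$.

Suppose now that $\tau^2+S^2\le1$, so that $S<1$. By symmetry assume $\xi\le0$. Then $a*\phi_\sigma(y)\le f_0(y)/\tau$ for $y>0$ and $\sigma\le S$. Fix $n$ and $S'\in(S,1)$. For all large $y$, all $|z|\ge S'y$ and all $\sigma\le S$,
$$\phi_\sigma(z)\le\phi_S(S'y)\le f_0(y)/(\tau n).$$
Choose $n^2$ unit intervals in this range of $y$, so far apart that the sets $[(1-S')y,(1+S')y]$ are disjoint for points $y$ from different intervals. Let $f$ be uniform on their union. With probability at least $1/2$, the $n$ observations have distinct labels. Lemma 5 with $b_i=f_0(X_i)/\tau$ then gives $B_n\ge n!\,\{\tau/(2+\theta)\}^n$. Letting $n\to\infty$ contradicts (4). □

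**Proof of Theorems 6 and 7.** For the Pólya tree, $m_1=\ell$. For the exponential family,
$$m_1\le\ell\,Ee^{2\|\psi\|_\infty}\le\ell\prod_jE\exp(2s_j\|e_j\|_\infty|Z_j|)\le C\ell .$$
If $f_0/\ell$ is not essentially bounded, Theorem 2 gives generic failure.

Now let $f_0/\ell$ be essentially bounded. Then $\int f\log(\ell/f_0)$ exists in $(-\infty,\infty]$, and $K(f,f_0)=K(f,\ell)+\int f\log(\ell/f_0)$. By (3), it suffices to show that for each $K'<K(f,\ell)$,
$$\pi\Big\{g:\int f\log(g/\ell)>K'\Big\}>0.\tag{15}$$

For the Pólya tree, let $t_N(x)=\sum_{k>N}\log2Y_k(x)$. The summands are independent, and their means and variances are $O(1/\alpha_k)$. So $\epsilon_N=E|t_N(x)|$, which does not depend on $x$, tends to zero. By Tonelli's theorem and Markov's inequality, $\int f|t_N|\le2\epsilon_N$ with probability at least $1/2$. This event is independent of the first $N$ levels.

Those levels contribute $\sum_AP_f(A)\log\{2^NP_g(A)\}$ to the integral in (15), where $A$ runs over the sets at level $N$. The vector $(P_g(A))_A$ has full support in the simplex. So with positive probability the contribution exceeds $K_N-1/N$, where $K_N=\sum_AP_f(A)\log\{2^NP_f(A)\}$. Since the partitions generate the Borel sets, $K_N\uparrow K(f,\ell)$. Taking $N$ large gives (15).

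For the exponential family, the variational formula for relative entropy on $[0,1]$ provides a continuous function $\chi$ with
$$\int(\chi\circ F_\ell)f-\log\int_0^1e^\chi>K' .$$
The left side is continuous in the uniform norm and is unchanged when a constant is added to $\chi$. So we may take $\chi$ to be a finite combination of the $e_j$. Finitely many coefficients of $\psi$ have full support, and the remainder is independent of them and tends uniformly to zero a.s. Hence $\psi$ falls in every uniform neighbourhood of $\chi$ with positive probability. This proves (15). □

## 5 Discussion

For the priors covered by the equivalences above there is no middle ground. Either the Bayes factor attains the optimal rate under every alternative, or it fails under a generic one. Generic failure is a topological statement about the upper limit of $B_n$. It does not assert that $B_n\to\infty$, and it is compatible with the consistency on a set of prior probability one proved by Dass and Lee (2004).

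We have not characterized consistency for completely arbitrary priors. Condition (4) alone is not enough: it holds for a point mass at any $g\neq f_0$ with $f_0/g$ bounded. For Dirichlet normal mixtures with a regular base density, the necessity of (5) is proved only for a regular null and a bounded bandwidth, apart from the Student case. The exact criterion for unbounded bandwidths remains open. Composite nulls have not been treated here.
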